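\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\title{Heavy Tails and Slow Decorrelation in the Wang-Landau Algorithm\\ at Fixed Modification Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the steady state of the Wang-Landau algorithm at a fixed modification factor $f$ depends on the number $S$ of trial flips between records, for finite systems with symmetric, irreducible moves. Suppose that removing $\kappa$ macroscopic states, and no fewer, cuts some configuration off from the state used for normalization. We prove that the estimated total number of configurations has finite moments only up to an order $\kappa\log_f S+O(1)$, whereas all moments are finite for independent records. If the moves are also lazy, the total variation distance from the histogram law of independent records decays only as $\exp[-\Theta(\ln^2S)]$. For the periodic square Ising model with $n\ge9$ spins, random single flips and $S=1$, the estimate for the first excited level, normalized at the ground state, has a finite mean exactly when $f<n/(n-1)$.
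\end{abstract}

\maketitle

The Wang-Landau (WL) algorithm~\cite{WL} is a standard tool for computing densities of states. Much of the theory of its errors goes back to Zhou and Bhatt~\cite{ZB}. They separated successive records by $S$ trial flips and treated the records as independent once $S$ exceeds the autocorrelation time. They proposed to average repeated measurements at a fixed modification factor $f$, and to reduce the remaining error by raising $S$ or lowering $f$. Their prediction for the typical fluctuation was confirmed numerically~\cite{LOL} and examined in a two-level system~\cite{ML}, and their model was carried over to varying $f$~\cite{ZS} and to gauge theories~\cite{BS}. Caparica and Cunha-Netto~\cite{CC} found that recording once per sweep improves the precision.

Among rigorous studies with correlated records, Fort \emph{et al.}~\cite{Fort} treat $f\to1$, and Jacob and Ryder~\cite{JR} prove flattening at fixed $f$ when any configuration can be proposed from any other. Jourdain \emph{et al.}~\cite{JLZ} solve a related continuous-time walk on a line, and show that hidden slow variables bias the time average. Recent tail bounds for stochastic approximation with constant steps~\cite{SA} assume a contracting drift and noise that does not depend on the iterate, so they do not cover the WL algorithm. The autocorrelation time of the WL walk, however, is set by the histogram, which is random and has unbounded fluctuations. This raises three questions about $S$ which, to our knowledge, have not been considered: (i) How quickly does a larger $S$ suppress grossly wrong measurements? (ii) For which $S$ does the average of repeated measurements converge? (iii) How large must $S$ be before independent records describe the histogram?

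In this paper we show that the answers are governed by barriers that the algorithm builds for itself. A few overcounted macroscopic states can trap the walker, and trap and barrier can then rise together at a cost per layer that is only a power of $S$. The exponent is a vertex connectivity of the set of moves. Theorem~\ref{tail} gives the resulting tail index, Theorem~\ref{exact} an exact moment threshold for spin models, and Theorem~\ref{slow} the rate of approach to independent records for lazy moves.

Let the phase space $\Omega$ consist of $\omega$ configurations, divided into $N\ge2$ macroscopic states, or bins, $\Omega_i$ of sizes $\rho_i>0$. Trial flips are proposed by a symmetric irreducible stochastic matrix $Q$, with smallest positive entry $q$. A path is a sequence of distinct configurations, each of which can be proposed from the previous one. For a histogram $h\in\mathbb Z^N$ we call $h_i$ the height of bin $i$, and write $h_x=h_i$ for $x\in\Omega_i$. One trial flip has the transition matrix
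\begin{equation}
P_h(x,y)=Q(x,y)\min\{1,f^{h_x-h_y}\},\qquad y\ne x,
\end{equation}
with the remaining probability on the diagonal. After every $S$ flips a record adds one to the height of the occupied bin. Time $t$ counts records, and the initial heights are arbitrary integers. The model of Ref.~\cite{ZB}, which we call the independent model, instead records bin $i$ with probability
\begin{equation}
p_i(h)=\rho_if^{-h_i}/Z,\qquad Z=\textstyle\sum_k\rho_kf^{-h_k}.
\end{equation}
Where explicitly stated, we also allow \emph{random separations}, in which each flip is followed by a record independently with probability $1/S$. At $S=1$ both kinds of separation give the original algorithm.

We order the heights as $h_{(1)}\ge\dots\ge h_{(N)}$ and put
\[
R=h_{(1)}-h_{(N)},\qquad U=\textstyle\sum_i\,(h_{(1)}-h_i),
\]
so that $R\le U\le NR$. The function $U$ is the ``computational sand'' of Ref.~\cite{JLZ}. A record in a highest bin raises it by $N-1$, and any other record lowers it by one. The output is normalized at a bin $j$ of known size, usually the ground state, which gives $\rho'_i=\rho_jf^{h_i-h_j}$. The estimated total $W=\sum_i\rho'_i$ lies between $\rho_jf^D$ and $N\rho_jf^D$, where $D=h_{(1)}-h_j$. Positive constants $c,C$ may change from line to line, and depend only on the system ($\Omega$, $Q$ and the bins) unless we say otherwise. Constants $c_1,C_1$ may also depend on $f$, $S$ and the steady state.

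The position of the walker and the histogram modulo constants form a countable Markov chain. We use two standard facts about such chains~\cite{MT}. Let $V,g\ge0$ be functions of the state, and let $V'$ be the value of $V$ after one step.
(D1) If $\E V'\le V-g$ from every state outside a set $F$, then the expected sum of $g$ before the first visit to $F$ is at most the initial value of $V$.
(D2) If $\E V'\le V-g+\beta$ from every state, then $\E g\le\beta$ under every stationary law.

As a preliminary step we show that a steady state exists. We prove the following by induction on $r=0,\dots,N-1$. For each $\epsilon>0$ there are integers $\Lambda$ and $L\ge\omega$ such that
\begin{equation}\label{ind}
\E[h_{(1)}(L)-h_{(1)}(0)]\le\epsilon L\quad\text{whenever initially } h_{(1)}-h_{(r+1)}\ge\Lambda .
\end{equation}
For $r=0$ this is vacuous with $\Lambda=1$. Let $\Lambda',L'$ serve for $r-1$ and $\epsilon/3$. Take $L$ to be a multiple of $L'$, and cut time into blocks of $L'$ records. Call a block good if it starts with $h_{(1)}-h_{(r)}\ge\Lambda'$. Good blocks contribute at most $\epsilon L/3$ to (\ref{ind}). If initially $h_{(1)}-h_{(r)}\ge\Lambda'+L$, all blocks are good.

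Otherwise let $\Theta$ be the union of the $r$ bins that are initially highest. Up to time $L$ they exceed all other bins by at least $\Lambda-\Lambda'-2L$. The probability that the walker ever enters $\Theta$ from outside is thus at most $SLf^{\Lambda'+2L-\Lambda}$. For large $\Lambda$ this event contributes at most $\epsilon L/3$. If it does not occur, $h_{(1)}$ stops growing once the walker is outside $\Theta$. In any block that starts before that moment and is not good, the walker follows a shortest path out of $\Theta$ with probability at least $\eta_0=(qf^{-\Lambda'-\omega})^\omega$. The mean number of such blocks is at most $1/\eta_0$, so they contribute at most $L'/\eta_0$. Choosing first $L\ge3L'/(\epsilon\eta_0)$ and then $\Lambda$ completes the induction.

With $r=N-1$ and $\epsilon=1/(2N)$, the mean change of $U$ over $L$ records is at most $-L/2$ when $R\ge\Lambda$. The change is bounded in absolute value by $NL$. For small $\zeta>0$ we therefore have $\E e^{\zeta U(L)}\le(1-\zeta L/4)e^{\zeta U(0)}$ outside the finite set $\{R<\Lambda\}$. By (D1) this set is reached in finite mean time from every state, and (D2) bounds $\E e^{\zeta U}$. The argument applies unchanged to random separations, since $L$ records still take at least $L$ flips, and $SL$ flips on average. This proves:

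\begin{theorem}\label{steady}
For all $f>1$ and $S\ge1$, with fixed or random separations, the chain almost surely enters a positive recurrent class. Under the stationary law of that class, $\E e^{\zeta U}<\infty$ for some $\zeta>0$.
\end{theorem}

We call such a law a steady state. Our results hold for each steady state, so uniqueness is not needed. The tail index of the estimate is
\[
\alpha_j=\sup\{\gamma\ge0:\E W^\gamma<\infty\},
\]
and it is positive by Theorem~\ref{steady}. To describe it, say that a set $A$ of bins with $j\notin A$ is a \emph{cut} for $j$ if some configuration outside these bins has no path to $\Omega_j$ that avoids them. Let $\kappa_j\ge1$ be the least size of a cut, with $\kappa_j=\infty$ if there is none.

We next bound the probability of a record in a high bin, without assuming that $S$ flips bring the walker near equilibrium. Fix $h$, a bin $j$, and a level $m\ge h_j$ such that fewer than $\kappa_j$ bins are higher than $m$. Call a configuration low if its height is at most $m$, and high otherwise. The high bins do not form a cut, so every low configuration has a low path to $\Omega_j$. For high $x$, the high bins other than that of $x$ do not form a cut either. Hence some path from $x$ stays in its own bin until it steps down to a low configuration. All moves on this path are accepted, so the number $\tau$ of flips needed to reach a low configuration satisfies
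\begin{equation}\label{descend}
\Prob_x(\tau>s)\le(1-q^\omega)^{\lfloor s/\omega\rfloor}\le Ce^{-cs}.
\end{equation}

For low configurations we use the resistance method for heat kernels~\cite{BCK}. The matrix $P_h$ is reversible with weights $\pi(x)=f^{-h_x}$, and its Dirichlet form is
\[
\mathcal E(v)=\sum_{\{x,y\}}Q(x,y)f^{-\max(h_x,h_y)}[v(x)-v(y)]^2 .
\]
If $w$ and $z$ are joined by a path of heights at most $H$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{path}
[v(w)-v(z)]^2\le\omega q^{-1}f^H\mathcal E(v).
\end{equation}
Write $K_s(x,y)=P_h^s(x,y)/\pi(y)=\sum_l\lambda_l^s\xi_l(x)\xi_l(y)$, with eigenfunctions $\xi_l$ orthonormal in $\ell^2(\pi)$. For low $w$ and an integer $u\ge0$, take $v=K_{2u}(w,\cdot)+K_{2u+1}(w,\cdot)$. Since $\lambda^{2u}(1-\lambda^2)\le1/(u+1)$ on $[-1,1]$,
\[
\mathcal E(v)=\sum_l\lambda_l^{4u}(1+\lambda_l)^2(1-\lambda_l)\xi_l(w)^2\le\frac{v(w)}{u+1}.
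\]
Join $w$ to some $z\in\Omega_j$ by a low path, and note that $v(z)\le2f^{h_j}$. Either $v(w)\le2v(z)$, or (\ref{path}) gives $v(w)\le4\omega q^{-1}f^m/(u+1)$. Moreover $K_{2u}(w,w)\le v(w)$, and the spectral formula gives $K_s(w,w')^2\le K_{2u}(w,w)K_{2u}(w',w')$ for $u=\lfloor s/2\rfloor$. Thus
\begin{equation}\label{heat}
K_s(w,w')\le C\,[f^{h_j}+f^m/(s+1)]\qquad\text{for low } w,w'.
\end{equation}

Now consider $S$ flips from any $x$ to any $y$. By (\ref{descend}), trajectories that stay high throughout the first third or the last third have probability at most $Ce^{-cS}$. Split every other trajectory at its first low configuration $w$, reached after $s_1\le S/3$ flips, and at its last one $w'$, occupied $s_2\le S/3$ flips before the end. Reversing the final piece shows that the trajectories with given $w,w',s_1,s_2$ have probability
\[
\Prob_x(\tau=s_1\text{, at }w)\;K_{S-s_1-s_2}(w,w')\;\pi(y)\;\Prob_y(\tau=s_2\text{, at }w').
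\]
We insert (\ref{heat}) and sum over $w,w',s_1,s_2$ and $y\in\Omega_i$. The result is:

\begin{theorem}\label{onestep}
If $m\ge h_j$ and fewer than $\kappa_j$ bins are higher than $m$, then for all $x$, $i$, $f>1$ and $S\ge1$,
\begin{equation}\label{one}
P_h^S(x,\Omega_i)\le C\left(f^{h_j-h_i}+f^{m-h_i}/S+e^{-cS}\right).
\end{equation}
\end{theorem}

To turn this into moment bounds, first take for $j$ a lowest bin and $m=h_{(1)}$. A record in a highest bin then has probability at most $C(f^{-R}+1/S)$. This is at most $2^{-N-2}$ for $R\ge R_0$ and $S\ge S_0$, where $S_0$ depends only on the system, and the integer $R_0$ also on $f$.

Let $G\ge1$ be any function of the height differences with the following property: whenever a record in bin $i$ would multiply $G$ by a factor $\eta>1$, that record has probability at most $2^{-N-2}/(N\eta)$. Put $V=2^UG$, and let $R\ge R_0$, $S\ge S_0$. Records that raise neither $G$ nor $h_{(1)}$ contribute at most $1/2$ to $\E V'/V$. Those that raise $G$ contribute at most $1/8$, and so do the remaining ones. Hence $\E V'\le3V/4$, and (D2) yields
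\begin{equation}\label{lyap}
\E[2^UG]\le4\max_{R\le R_0}2^UG\qquad(S\ge S_0).
\end{equation}

Return to the reference bin $j$ and suppose $\kappa=\kappa_j<\infty$. With $b=\lceil\kappa\log_fS\rceil$, define
\[
\Gamma=\sum_{r=1}^{\kappa}\max\{h_{(r)}-h_j,\;D-b,\;b\}\;\ge\;\kappa(D-b).
\]
We claim that a record in bin $i$ which raises $\Gamma$ by $k\ge1$ has probability at most $CS^{-k}$. A record in $j$ cannot raise $\Gamma$. Any other record raises a single $h_{(r)}$ from $h_i$ to $h_i+1$, so $k\le\kappa$. Put $m=\max\{h_j,h_{(\kappa)}\}$. An increase of $\Gamma$ requires $r\le\kappa$ and $h_i-h_j\ge b$. Then $h_i\ge m$, and (\ref{one}) is at most $C/S$. If $k\ge2$, then $r=1$, and a term other than the first has grown through $D-b$. This forces $h_i-m\ge b$, and (\ref{one}) is at most $CS^{-\kappa}$. The claim follows.

Consequently $G=(\epsilon S)^\Gamma$ has the required property when $\epsilon$ is a small constant of the system and $S\ge1/\epsilon$. For large $S$, Eq.~(\ref{lyap}) gives $\E(\epsilon S)^{\kappa D}<\infty$, that is, $f^{\alpha_j}\ge cS^\kappa$. Decreasing $c$ extends this to all $S$, because $f^{\alpha_j}\ge1$. If $\kappa_j=\infty$ we may take $m=h_j$ in (\ref{one}). The same reasoning with $G=(\epsilon e^{cS})^{\max\{D,b\}}$ and $b=\lceil cS/\ln f\rceil$ then gives $f^{\alpha_j}\ge ce^{cS}$.

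For the converse we construct a rising trap. Let $A$ be a cut of size $\kappa=\kappa_j<\infty$, and pick a configuration that it cuts off. Let $T$ be the set of configurations reachable from this one without entering the bins of $A$, and let $B$ be the set of bins that meet $T$. The sets $A$, $B$ and $\{j\}$ are disjoint. By minimality of $A$, each $a\in A$ contains a configuration $y_a$ that can be proposed from some $w_a\in T$. Assume $S>2\omega$, and fix the integer $d$ by $2S\le f^d<2fS$. Call the state \emph{loaded} if the bins of $B$ share a height $H$, those of $A$ have height $H+d$, and the walker is in $T$ or at some $y_a$.

A \emph{cycle} records each bin of $A$ once, at $y_a$, and then each bin of $B$ once, inside $T$. It turns a loaded state into a loaded state one unit higher. Throughout the cycle $A$ stays at least $d$ above $B$. So in each interval of $S$ flips, with probability at least $q(1-Sf^{-d})\ge q/2$, the walker steps down into $T$ if necessary and stays there until $2\omega$ flips remain. It can also wait at any $w_a$ by rejecting $y_a$, with probability at least $q/2$ per flip.

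We use the last $2\omega$ flips as follows. To record $a\in A$, the walker crosses $T$, which is still level, to $w_a$. It waits there and climbs to $y_a$ on the last flip. This has probability at least $cf^{-d}$. To record a bin of $B$ that is still at height $H$, we distinguish two cases. If $f\ge2$, the walker goes by level or downhill moves to the nearest configuration of height $H$ in $T$. Each later flip keeps it among such configurations with probability at least $1/2$. If $f<2$, every possible move inside $T$ has probability at least $q/2$. The walker goes to some $w_a$, waits, and reaches a configuration of height $H$ in $T$ on the last flip. In both cases the probability is at least $c$. Hence
\begin{equation}\label{cycle}
\Prob(\text{cycle})\ge cf^{-\kappa d}\ge c\,(2fS)^{-\kappa}.
\end{equation}

Every recurrent class contains a loaded state. Indeed, if $h$ is not constant, some proposal can be rejected, and since $S>2\omega$ all entries of $P_h^S$ are positive. Start from a state with nonconstant $h$, and fix a lowest bin. Repeatedly record a bin different from it and from $j$ (here $N\ge3$) until $D\ge1$. Further records outside $j$ keep $h$ nonconstant and can build a loaded state. Cycles never record $j$, so stationarity and (\ref{cycle}) give $\Prob(D\ge k)\ge c_1[c\,(fS)^{-\kappa}]^k$. Thus $f^{\alpha_j}\le C(fS)^\kappa$.

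A cruder bound holds for every $S$ and covers $S\le2\omega$. The walker reaches $w_a$ with positive probability. Afterwards each flip keeps it in $\{w_a,y_a\}$ with probability at least $q$, and $2k$ records there raise one of two bins by at least $k$. So $\Prob(D\ge k)\ge c_1q^{2Sk}$. Together these bounds answer question (i):

\begin{theorem}\label{tail}
If $\kappa_j<\infty$, there are constants $c,C$, depending only on the system, such that for all $f>1$ and all fixed separations $S\ge1$,
\begin{equation}
c\,S^{\kappa_j}\le f^{\alpha_j}\le\min\{C(fS)^{\kappa_j},\,q^{-2S}\}.
\end{equation}
In particular, $\alpha_j\ln f=\kappa_j\ln S+O(1)$, uniformly in $S$ and in bounded $f$. If $\kappa_j=\infty$, then $f^{\alpha_j}\ge ce^{cS}$.
\end{theorem}

When a cut exists, doubling the index therefore takes roughly the square of $S$. Longer moves achieve the same effect. For example, bin $n$ spins by the number of down spins, and allow any set of at most $k$ spins to flip, with $n>2k$. For every $j$, some $k$ consecutive bins form a cut, while fewer than $k$ bins can be jumped over. So $\kappa_j=k$, and to leading order these moves at separation $S$ give the same index as single flips at separation $S^k$.

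Question (ii) now reduces to the ergodic theorem. By Theorem~\ref{steady}, the time average of each $\ln\rho'_i$ converges almost surely to a finite limit. The time average of $W$ has a finite limit if $\alpha_j>1$, and \emph{diverges} almost surely if $\alpha_j<1$. When a cut exists, the first case holds for $S>(f/c)^{1/\kappa_j}$, and the second holds at any given $S$ once $f$ is large. If $\alpha_j<2$, a steady-state measurement of $W$ has infinite variance.

The constants in Theorem~\ref{tail} hide the size of the system, so we now compute one threshold exactly, using random separations. Label the reference bin $0$. Suppose that moves from $\Omega_0$ lead only to one other bin $\Omega_1$, and that $Q(x,\Omega_0)=1/n<1$ for every $x\in\Omega_1$. This holds, with random single flips, for both examples of Ref.~\cite{ZB}. One consists of $n\ge3$ spins binned by the absolute magnetization. The other is the Ising ferromagnet with $n$ spins on a periodic square lattice of side at least 3, binned by energy. In both, $\Omega_0$ holds the aligned configurations and $\Omega_1$ those with exactly one reversed spin.

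Put $\Delta=h_1-h_0$. Let $J_k$ be the steady-state frequency of records that take $\Delta$ from $k$ to $k+1$; it equals the frequency of the reverse step. Suppose a record has just raised $\Delta$ to $k\ge0$. Each flip from $\Omega_1$ then enters $\Omega_0$ with probability $1/n$. If it does not, the walker is in $\Omega_1$ again, after this flip or a later one, before it can reach $\Omega_0$. This return is certain, because in a recurrent class every bin is recorded infinitely often. The probability $\chi$ of another record in $\Omega_1$ before entering $\Omega_0$ therefore obeys
\[
\chi=\Bigl(1-\frac1n\Bigr)\Bigl[\frac1S+\Bigl(1-\frac1S\Bigr)\chi\Bigr],\qquad\text{so}\qquad\chi=\frac{n-1}{n-1+S}.
\]
For $k<0$ this probability is only larger. Hence $J_k\ge\chi J_{k-1}$ for all $k$. Since some $J_k$ is positive, $\Prob(\Delta=k)\ge J_{k-1}\ge c_1\chi^k$ for large $k$.

In the other direction, a walker in $\Omega_0$ at $\Delta=k\ge0$ leaves before the next record with probability at most $Sf^{-k}$. Counting arrivals at $k$ from below and from above gives
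\[
J_k\le(\chi+Sf^{-k})J_{k-1}+Sf^{-k}J_k .
\]
Since $\sum_{k\ge0}f^{-k}<\infty$, it follows that $J_k\le C_1\chi^k$. If $\Delta(t)=k$, then either $\Delta$ arrived at $k$ within the last $s$ records, or none of these records was in bin $0$. In the second case the mean height gained $s/N$ on $h_0$, so $U(t)+U(t-s)\ge s/N$. Theorem~\ref{steady} gives
\[
\Prob(\Delta=k)\le s(J_{k-1}+J_k)+C_1e^{-\zeta s/(2N)} .
\]
Taking $s$ to be a large multiple of $k$, we find $\Prob(\Delta=k)\le C_1k\chi^k$ for $k\ge1$. As $\rho'_1=\rho_0f^\Delta$, we obtain:

\begin{theorem}\label{exact}
Suppose moves from $\Omega_0$ lead only to $\Omega_1$, and $Q(x,\Omega_0)=1/n<1$ on $\Omega_1$. With random separations of mean $S$, which include the original algorithm $S=1$, and for $\gamma>0$,
\begin{equation}\label{threshold}
\E(\rho'_1)^\gamma<\infty\quad\text{if and only if}\quad f^\gamma<1+\frac{S}{n-1}.
\end{equation}
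\end{theorem}

Since $W\ge\rho'_1$, this also bounds $\alpha_0$ from above. The threshold lies within the range of parameters in use. For the $32\times32$ Ising model at $S=1$, the steady-state mean is infinite at each of the first ten values $\ln f=1,\frac12,\dots,2^{-9}$ of the usual schedule. Ref.~\cite{ZB} suggests starting with $f=e^4$, and found 1600 flips sufficient for 16 spins. With this $f$ and random separations of mean 1600, the critical order in (\ref{threshold}) is about $1.17$, and a finite variance requires $S\ge44\,700$. With one record per sweep on average, the rate recommended in Ref.~\cite{CC}, the critical order tends to $\log_f2$ for large $n$, whereas at $S=1$ it tends to zero.

We turn to question (iii). From here on the separation is fixed, $f$ is fixed, $S\to\infty$, and constants may depend on $f$. We assume lazy moves, $Q(x,x)\ge1/2$, which removes parity effects and makes the eigenvalues of $P_h$ nonnegative. Let $\kappa^+=\min_j\kappa_j$, assumed finite. Let $\kappa^-$ be the least number of bins whose removal leaves a disconnected set of configurations. Then $1\le\kappa^-\le\kappa^+<N$. The two numbers agree if $\kappa^+=1$, and also if each bin is connected by moves within it. We write $\nu_S$ for the steady-state law of the histogram modulo constants, and $\ell=\log_fS$.

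First we show that high barriers are rare. Take $\kappa=\kappa^-$ and
\[
G=\prod_{r=1}^{\kappa}\psi(h_{(r)}-h_{(N)}),\qquad\psi(k)=\prod_{u=0}^{k-1}\max\{1,\epsilon\min(f^u,S)\}.
\]
A record in bin $i$ can raise $G$ only if $h_i\ge h_{(\kappa)}$. The factor is then $\epsilon\min(f^u,S)$, with $u=h_i-h_{(N)}$. Theorem~\ref{onestep}, with $j$ a lowest bin and $m=h_{(\kappa)}$, bounds the probability of this record by $C/\min(f^u,S)$. So (\ref{lyap}) applies for small $\epsilon$, and its right side is bounded uniformly in $S$. This gives $\E2^U\le C$ and, by Markov's inequality,
\begin{equation}\label{gauss}
\Prob(h_{(\kappa)}-h_{(N)}\ge k)\le f^{-\kappa k^2/2+Ck}\qquad(1\le k\le\ell).
\end{equation}
The independent model is irreducible and satisfies $p_i\le\omega f^{h_{(N)}-h_i}$. The same drift argument, with $S=\infty$, shows that it has a unique stationary law $\nu_\infty$, which obeys (\ref{gauss}) for every $\kappa<N$ and every $k\ge1$. In particular all moments of $W$ are finite under $\nu_\infty$.

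Next we show that the walker equilibrates unless there is such a barrier, by a path argument in the manner of Ref.~\cite{HS}. Normalize $h_{(N)}=0$, put $m=\lfloor\log_f(S/\ln^3S)\rfloor$, and suppose $h_{(\kappa^-)}<m$. The low configurations are then connected, and high ones descend as in (\ref{descend}). So every $x$ is joined to a fixed $z$ of height $0$ by a path of heights at most $\max\{h_x,m\}$. By (\ref{path}),
\[
\sum_x\pi(x)[v(x)-v(z)]^2\le\omega^2q^{-1}f^m\mathcal E(v).
\]
The second eigenvalue therefore obeys $1-\lambda_2\ge c\ln^3S/S$. For low $w$, the spectral formula gives $|P_h^s(w,y)-\pi(y)/Z|\le f^{m/2}\lambda_2^s$. Allowing $S/2$ flips for the descent, we get
\[
\delta(x,h)\equiv\sum_i|P_h^S(x,\Omega_i)-p_i(h)|\le Ce^{-c\ln^3S}.
\]
For all other histograms $\delta\le2$. Since $m=\ell-O(\ln\ell)$, Eq.~(\ref{gauss}) yields $\E\delta\le f^{-\kappa^-\ell^2/2+o(\ell^2)}$.

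We transfer this bound to the steady state through the Poisson equation, as in Ref.~\cite{GM}. In the independent model $U$ drops by one except with probability at most $\omega f^{-R}$. Hence $\E U'^2\le U^2-(1+U)$ outside a finite set. By (D1) and irreducibility, the expected sum of $1+U$ before the histogram is first constant is at most $C(1+U^2)$. Given a function $g$ of the height differences with $|g|\le1+U$, let $\Phi(h)$ be the corresponding expected sum of $g-\nu_\infty(g)$. Then $|\Phi|\le C(1+U^2)$ and
\[
\Phi(h)-\sum_ip_i(h)\Phi(h+\mathbf e_i)=g(h)-\nu_\infty(g),
\]
where $\mathbf e_i$ is a unit vector. At constant $h$ this holds because the expected sum over one return cycle is zero. In the steady state of the real algorithm, a record does not change the mean of $\Phi$. Writing $X$ for the position of the walker, we conclude that
\[
\nu_S(g)-\nu_\infty(g)=\E\sum_i[P_h^S(X,\Omega_i)-p_i(h)]\,\Phi(h+\mathbf e_i).
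\]
Splitting at $U=\ell^3$ and using $\E2^U\le C$, we arrive at
\begin{equation}\label{upper}
|\nu_S(g)-\nu_\infty(g)|\le C\ell^6\,\E\delta+C2^{-\ell^3/2}\le f^{-\kappa^-\ell^2/2+o(\ell^2)},
\end{equation}
uniformly in $g$.

For a lower bound we exhibit a histogram that the real algorithm produces far too often. Use the trap of a cut $A$ of size $\kappa=\kappa^+$. By (\ref{upper}), the constant histogram has $\nu_S$-probability at least $c$ for large $S$. Starting from it, at height $0$, record the configurations $y_a$ in rotation until the bins of $A$ reach height $d=\ell+O(1)$.

If bin $a$ has height $u$, its next record has probability at least $cf^{-u}$. Indeed, the walker reaches $w_a$ by level or downhill moves within $\omega$ flips with probability at least $q^\omega$. It is at $w_a$ again just before the last flip with probability at least $\pi(w_a)/Z\ge1/\omega$, because the eigenvalues are nonnegative. It then climbs with probability at least $qf^{-u}$.

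After these records the state is loaded. Append $L=\lceil d^{2/3}\rceil$ cycles, and call the resulting histogram $h^*$. It has $\kappa$ bins at height $d+L$ above the minimum. Equations (\ref{cycle}) and (\ref{gauss}) give
\[
\nu_S(h^*)\ge f^{-\kappa(d^2/2+Ld)-Cd},\qquad\nu_\infty(h^*)\le f^{-\kappa(d+L)^2/2+Cd}.
\]
The second bound divided by the first is $f^{-\kappa L^2/2+2Cd}$, which tends to zero. So the total variation distance is at least $\nu_S(h^*)/2$ for large $S$. As $Ld=o(\ell^2)$, we have shown:

\begin{theorem}\label{slow}
Let $Q(x,x)\ge1/2$ for all $x$, and let $\kappa^+<\infty$. At fixed $f>1$, as the fixed separation $S$ tends to infinity,
\begin{equation}
\exp\Bigl[-(\kappa^++o(1))\frac{\ln^2S}{2\ln f}\Bigr]\le\|\nu_S-\nu_\infty\|_{\rm TV}\le\exp\Bigl[-(\kappa^--o(1))\frac{\ln^2S}{2\ln f}\Bigr].
\end{equation}
The upper bound also holds for the absolute difference between the means of $\ln\rho'_i$ under $\nu_S$ and $\nu_\infty$.
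\end{theorem}

The two exponents agree for the lazy versions of the Ising model and of the $k$-flip example. For any frozen histogram the walk decorrelates exponentially in $S$, yet the steady state approaches the independent model more slowly than $e^{-S^\epsilon}$ for every $\epsilon>0$. No single autocorrelation time describes this approach. The lower bound concerns the distribution of the histogram. We have not proved it for the mean, where cancellations can occur.

In summary, we have analyzed the dependence of the WL steady state on the separation $S$, for finite systems whose moves admit a cut. We find: (i) The tail index of the estimated total is $\kappa_j\log_fS+O(1)$ at fixed $f$, so a larger separation suppresses gross errors only slowly. (ii) Time averages of $\ln\rho'$ always converge, though possibly to a biased value. Time averages of $\rho'$ can diverge, and for the Ising model at $S=1$, normalized at the ground state, they do so whenever $f\ge n/(n-1)$. (iii) For lazy moves, the independent model is approached faster than any power of $S$ but more slowly than any stretched exponential. Repeated measurements at fixed $f$ should therefore be averaged on the logarithmic scale. To lighten the tail further, lowering $\ln f$ or adding moves that increase $\kappa_j$ is asymptotically far more effective than raising $S$.

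\end{document}
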